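# Maximizing Sum Rates under Path Loss: Sharp Exponents for Convexity and Polynomial-Time Solvability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much signal-to-noise ratio (SNR) is needed to make weighted sum rate maximization convex when the cross gains are within a constant factor of $d^{-\alpha}$ for some metric $d$. The constraints are per-link power caps, total power budgets with comparable weights, and weighted interference temperature limits at passive primary receivers. Let $\theta$ be the largest interference-plus-noise level on a link at full power, in noise units, and suppose that no transmitter delivers more than $\theta$ to a primary receiver. If every SNR is at least $C\theta^{7/3}$, then the rate region is convex, every stationary point is globally optimal, and the problem is solvable in polynomial time. The constant $C$ depends on neither the number of links nor the metric. For every rational $\alpha>0$, the problem is NP-hard when the SNRs are only required to be at least $\theta^{7/3}/66$, even on a line. Without primary receivers, the critical exponent for convexity is $2$ for $\alpha\le2$, which matches the information-theoretic condition for treating interference as noise. For $\alpha>2$ the exponent $(7\alpha-6)/(3\alpha-2)$ suffices, and it is sharp when the constant factor allowed in the gains is large enough.**

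***Index Terms*—Optimization, cognitive radio networks, rate region, quasi-inverse, path loss, computational complexity.**

## I. Introduction

Choosing transmit powers to maximize a weighted sum of rates is a basic task in a shared spectrum, and it is NP-hard [2]. General global methods rely on branch-and-bound [3]. When the achievable rate region is convex, however, the task is to maximize a linear function over a convex set, and time sharing brings no gain. It is therefore important to know which physical networks have convex rate regions.

Zheng and Tan [1], building on [4], gave an algebraic sufficient condition. They attach a nonnegative matrix $\mathbf B$ to each constraint and require the quasi-inverse $(\mathbf I+\mathbf B)^{-1}\mathbf B$ to be nonnegative. They observe numerically that weak interference favors this condition. It never holds for a per-link power cap, though (see Section VI). Recent criteria based on inverse Z-matrices cover models with self-interference [5], and are also conditions on the signs of a matrix inverse. The two-link case is described completely in [6].

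Other work obtains convexity after changing the rate function. The feasible region is convex in the logarithms of the signal-to-interference ratios [7]. Geng *et al.* [8] showed that treating interference as noise is within $\log_2(3L)$ bits of the $L$-user capacity region when each SNR exceeds the product of the strongest incoming and outgoing interference levels. In that regime, and in a larger one [9], the high-SNR limit of the normalized rate region is a polytope. This does not imply that the rate region itself is convex: with unrestricted gains, convexity can fail at arbitrarily weak interference. Metric structure has been used to design approximation algorithms for link selection [10]. Here we use it to prove exact convexity.

Our results are the following.

1) Under a path loss law, we give a condition on SNRs and interference levels that makes the rate region convex for any number of links (Theorem 1). It covers power caps, total power budgets with comparable weights, and interference limits at passive primary receivers.

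2) When the interference level $\theta$ also bounds the gains to the primary receivers, an SNR of order $\theta^{7/3}$ meets this condition. This order is sharp for convexity and, for rational $\alpha$, for polynomial-time solvability unless P = NP (Theorem 2).

3) Without primary receivers, we find the critical exponent for convexity as a function of $\alpha$. For $\alpha>2$ the lower bound uses bounded fading (Theorem 3). In this model, free space is the last case in which the exponent agrees with that of [8].

The quasi-inverse change of variables comes from [1], [4]. Bounding a Neumann series by a three-point inequality is a standard device in potential theory [11]. The new ingredient is a Hardy-type inequality that controls the diagonal of the quasi-inverse, which may be negative.

Section II gives the model and Section III the reformulation. Section IV establishes convexity and Section V its limits. Section VI explains the assumptions through examples, and Section VII concludes. Proofs are collected in the Appendix.

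Vectors and matrices are boldface, and their inequalities and absolute values are entrywise. We write $\mathbf e_k$ for a unit vector, $\circ$ for the entrywise product and $x^+=\max\{x,0\}$. The notation $X\lesssim Y$ means $X\le cY$ with $c$ depending only on the parameters $\alpha,\kappa$ introduced below, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## II. System Model

There are $L$ links whose powers are optimized, and a finite, possibly empty, set of *sites*. A site is a passive primary receiver that must be protected. Each power $p_j$ is measured as a fraction of its cap, and each received power in units of the local noise.

At full power, transmitter $j$ produces the SNR $S_j$ on its own link, the interference $G_{lj}$ on link $l\ne j$, and the interference $G_{sj}$ at site $s$. Let $\mathbf A$ have off-diagonal entries $G_{lj}$ and zero diagonal, and let $\mathbf D=\operatorname{diag}(1/S_l)$. Interference is treated as noise. The interference-plus-noise levels, rates and site temperatures are

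$$\mathbf q=\mathbf 1+\mathbf A\mathbf p,\qquad r_l=\log\Big(1+\frac{S_lp_l}{q_l}\Big),\qquad T_s=\sum_jG_{sj}p_j. \tag{1}$$

Put $\boldsymbol\Gamma=\operatorname{diag}(e^{\mathbf r}-\mathbf 1)$. For $\mathbf p\ge\mathbf 0$ we have $\mathbf A\boldsymbol\Gamma\mathbf D\mathbf q<\mathbf q$, so $\boldsymbol\Gamma\mathbf D\mathbf A$ has spectral radius less than one, and

$$\mathbf p(\mathbf r)=(\mathbf I-\boldsymbol\Gamma\mathbf D\mathbf A)^{-1}\boldsymbol\Gamma\mathbf D\mathbf 1. \tag{2}$$

Thus $\mathbf p\mapsto\mathbf r$ is a diffeomorphism from $\mathbb R_+^L$ onto a relatively open subset of $\mathbb R_+^L$, and $\mathbf p(\mathbf r)$ is nondecreasing.

*Assumption 1 (Path loss):* There are $\alpha>0$, $\kappa\ge1$ and a metric $d$ on the links and sites such that, with $K_{xj}=d_{xj}^{-\alpha}$,

$$\kappa^{-1}K_{xj}\le G_{xj}\le\kappa K_{xj}$$

for every link $j$ and every link or site $x\ne j$.

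This includes the usual propagation model in any dimension, provided that each transmitter is at least twice as far from all other receivers as from its own. One takes $d$ to be the scaled distance between receivers. The factor $\kappa$ absorbs the link lengths, bounded fading, and bounded ratios between power caps or noise levels.

The strength of the interference is measured by

$$\theta_l=1+\sum_{j\ne l}G_{lj},\qquad\theta=\max_l\theta_l,\qquad\vartheta=\max_{s,j}G_{sj},$$

with $\vartheta=0$ when there are no sites.

## III. Problem Statement and Reformulation

For a probability vector $\mathbf w$, we consider

$$\begin{array}{ll}\text{maximize}&\sum_lw_lr_l\\ \text{subject to}&\mathbf 0\le\mathbf p\le\mathbf 1,\\ &\mathbf a_k^\top\mathbf p\le\bar p_k,\quad\mathbf b_k^\top\mathbf T\le\bar T_k\quad\text{for all }k,\\ \text{variables:}&\mathbf p.\end{array} \tag{3}$$

There may be any finite number of constraints of either kind. The budgets are positive, $\mathbf a_k\in[1,\kappa]^L$ and $\mathbf b_k\ge\mathbf 0$. Unlike in [1], the interference limits apply at the sites and not at the receivers of the optimized links. Section VI shows that this restriction is needed.

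Let $\mathcal R$ be the set of rate vectors feasible in (3), and let $\mathcal R_0$ be the set obtained under the caps alone. Call a vector $\mathbf a$ *admissible* if $\mathbf a\in[1,\kappa]^L$ or $\mathbf a=(G_{sj})_j$ for a site $s$. Define

$$\Lambda=8+\vartheta^{1/3}+\begin{cases}0,&\alpha<2,\\ \sqrt{\log\theta},&\alpha=2,\\ \theta^{(\alpha-2)/(3\alpha-2)},&\alpha>2.\end{cases} \tag{4}$$

*Assumption 2 (SNR):* For a sufficiently large constant $C=C(\alpha,\kappa)$,

$$S_l\ge C\,(\theta_l^2\Lambda+\vartheta),\qquad l=1,\dots,L.$$

We write $\delta=1/(C\Lambda)$. The constants hidden in $\lesssim$ do not depend on $C$.

Let $\mathbf z=\mathbf p+\mathbf D\mathbf q$. Then (1) becomes

$$e^{r_l}=S_lz_l/q_l,\qquad\mathbf q=\tilde{\mathbf v}+\tilde{\mathbf A}\mathbf z,\qquad\mathbf a^\top\mathbf p=\tilde{\mathbf a}^\top\mathbf z-\mathbf a^\top\mathbf D\tilde{\mathbf v}, \tag{5}$$

where

$$\tilde{\mathbf A}=(\mathbf I+\mathbf A\mathbf D)^{-1}\mathbf A,\qquad\tilde{\mathbf v}=(\mathbf I+\mathbf A\mathbf D)^{-1}\mathbf 1,\qquad\tilde{\mathbf a}=\mathbf a-\tilde{\mathbf A}^\top\mathbf D\mathbf a.$$

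Here $\mathbf D\tilde{\mathbf A}$ is the quasi-inverse of the normalized gain matrix $\mathbf D\mathbf A$. Path loss makes its off-diagonal entries positive.

*Lemma 1:* Under Assumptions 1 and 2, the matrix $\mathbf I+\mathbf A\mathbf D$ is invertible and, for every admissible $\mathbf a$,

$$|\tilde{\mathbf A}-\mathbf A|\lesssim\delta(\mathbf A+\mathbf I),\qquad|\tilde{\mathbf v}-\mathbf 1|\lesssim\delta\mathbf 1,\qquad|\tilde{\mathbf a}-\mathbf a|\lesssim\mathbf a/C.$$

In particular, $\tilde A_{li}\asymp K_{li}$ for $l\ne i$, $|\tilde A_{ll}|\lesssim\delta$, $\frac12\le\tilde v_l\le\frac32$, and $\tilde a_i\asymp a_i$.

For $\mathbf z>\mathbf 0$ and $\mathbf f,\mathbf g,\mathbf m\in\mathbb R^L$, define

$$(\mathcal L\mathbf f)_l=\tilde v_lf_l+\sum_{i\ne l}\tilde A_{li}z_i(f_l-f_i),\qquad V_l=\tilde v_lm_l^2+\sum_{i\ne l}\tilde A_{li}z_i(g_i-m_l)^2.$$

By Lemma 1, $V_l\ge0$ and $\mathcal L$ is a strictly diagonally dominant M-matrix. Hence $\mathcal L^{-1}\ge\mathbf 0$.

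*Lemma 2:* Let primes denote derivatives along a straight line in the rate domain. Put $g_l=z_l'/z_l$, $m_l=q_l'/q_l$ and $y_l=(\log z_l)''$. Then $r_l'=g_l-m_l$ and

$$(\mathcal L\mathbf y)_l=V_l+\tilde A_{ll}z_l(g_l-m_l)^2. \tag{6}$$

The last term in (6) is the only one that can be negative.

## IV. Convexity and Polynomial-Time Solvability

### A. A Hardy-Type Inequality

The following estimate bounds the last term of (6) by the nonnegative ones. It is uniform in $\mathbf z$, which matters because optimal powers can differ by many orders of magnitude.

*Lemma 3:* Suppose that Assumptions 1 and 2 hold and that $0<z_l\le3$ for all $l$. Let either $\boldsymbol\sigma=\tilde{\mathbf a}\circ\mathbf z$ with $\mathbf a$ admissible, or $\boldsymbol\sigma=\mathbf e_k$ with $z_k\ge\frac12$. Let $\boldsymbol\pi\ge\mathbf 0$ solve $\mathcal L^\top\boldsymbol\pi=\boldsymbol\sigma$. Then, for all $\mathbf g,\mathbf m\in\mathbb R^L$,

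$$\sum_l\pi_lz_l(g_l-m_l)^2\lesssim\Lambda\,\mathcal E,\qquad\text{where }\ \mathcal E=\sum_l\pi_lV_l+\sum_l\sigma_lg_l^2. \tag{7}$$

### B. Convexity of the Rate Region

*Theorem 1:* Under Assumptions 1 and 2, the set $\mathcal R_0$ is convex, and $\mathbf a^\top\mathbf p(\mathbf r)$ is a convex function on $\mathcal R_0$ for every admissible $\mathbf a$. Consequently, $\mathcal R$ is convex for every choice of the constraints in (3).

*Corollary 1:* Under Assumptions 1 and 2, every Karush–Kuhn–Tucker (KKT) point of (3) is globally optimal. For rational data, a feasible power vector with value within $\epsilon$ of the optimum can be computed in time polynomial in the input length and $\log(1/\epsilon)$.

Table I lists values of $\min_lS_l$ that imply Assumption 2, up to a factor depending only on $\alpha$ and $\kappa$.

TABLE I. SUFFICIENT SNR AND LOWER BOUNDS UNDER ASSUMPTION 1

| Setting | Sufficient SNR | Convexity can fail at order |
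|---|---|---|
| Sites with $\vartheta\le\theta$, any $\alpha$ | $\theta^{7/3}$ | $\theta^{7/3}$ |
| No sites, $\alpha<2$ | $\theta^2$ | $\theta^2$ |
| No sites, $\alpha=2$ | $\theta^2\sqrt{1+\log\theta}$ | $\theta^2$ |
| No sites, $\alpha>2$ | $\theta^{(7\alpha-6)/(3\alpha-2)}$ | the same, for $\kappa\ge\kappa_0(\alpha)$ |

The sufficient conditions in the last three rows remain valid with sites if $\vartheta\le1$, that is, if no single transmitter reaches a primary receiver above the noise level.

## V. Sharpness of the Exponents

*Theorem 2:* Fix $\alpha>0$ and $\theta_0$. Consider networks that satisfy Assumption 1 for points on the real line and have

$$\theta\ge\theta_0,\qquad\vartheta\le\theta,\qquad\min_lS_l\ge\theta^{7/3}/66.$$

1) One such network, with three links and $\kappa=1$, has a nonconvex region $\mathcal R$.

2) If $\alpha$ is rational and $\kappa>1$, there is an $\epsilon>0$ for which it is NP-hard to compute the optimal value of (3) within $\epsilon$ on these networks.

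The exponent has a simple origin. A nearly idle link beside an active one creates negative curvature of order $\theta^2/S$. A third link, close to a site and coupled to this pair with gain $\lambda$, passes that curvature on to the interference constraint. Noise offsets it by about $1/\lambda$, and the direct path from the pair to the site offsets it by about $\lambda^2/\theta$. The total offset is smallest at $\lambda\approx\theta^{1/3}$.

*Theorem 3:* Consider the power caps alone.

1) If $\mathcal R_0$ is convex, then for all $l\ne j$,
$$G_{lj}G_{jl}<(1+\sqrt{1+S_l})(1+\sqrt{1+S_j}).$$

2) For every $\alpha>2$ and $\kappa\ge\kappa_0(\alpha)$, there is a $c>0$ with the following property. For arbitrarily large $\theta$, some network on the real line satisfies Assumption 1, has $\min_lS_l\ge c\,\theta^{(7\alpha-6)/(3\alpha-2)}$, and has a nonconvex region $\mathcal R_0$.

Part 1 is the familiar two-link obstruction (cf. [6]), included for completeness.

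*Remark 1:* In planar free space ($\alpha=2$), these results apply to each individual network. Suppose that all SNRs equal $S$, the largest cross gain is $\tau\ge1$, and there are no sites. A packing bound gives $\theta\lesssim\tau\log(2L)$. Hence $\mathcal R_0$ is convex if $S$ exceeds $\tau^2$ by a factor polylogarithmic in $\tau L$, and only if $1+S\gtrsim\tau^2$. Up to logarithmic factors, convexity is then equivalent to the optimality condition of [8].

## VI. Examples

*Power caps violate the condition of [1].* The matrix attached in [1] to the cap $p_k\le1$ is $\mathbf B=\mathbf D\mathbf A+\mathbf D\mathbf 1\mathbf e_k^\top$. Let $L\ge2$, let all cross gains be positive, and suppose that $(\mathbf I+\mathbf B)\tilde{\mathbf B}=\mathbf B$ with $\tilde{\mathbf B}\ge\mathbf 0$. For $j\ne k$, the equation $B_{jj}=0$ forces column $j$ of $\tilde{\mathbf B}$ to vanish. Column $j$ of $\mathbf B$ then vanishes too, a contradiction.

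*Without path loss, no SNR suffices.* Take three links with SNR $S$, gains $G_{21}=G_{32}=\tau>0$, and no other interference. Given $(r_1,r_2)$, the largest $r_3$ is $\log(1+S/(1+\tau p_2))$, where

$$p_2=\frac{e^{r_2}-1}{S}\Big(1+\tau\frac{e^{r_1}-1}{S}\Big).$$

At $r_2=0$, the Hessian of this largest rate has a zero diagonal entry and a nonzero off-diagonal entry. So $\mathcal R_0$ is nonconvex for all $S$ and $\tau$.

*Limits at optimized receivers cannot be arbitrary.* Take two links with SNR $S$ and cross gains $\tau\ge1$, and impose $q_1\le1+\tau\eta$. As $\eta\to0$, the region in the coordinates $(r_1,r_2/\eta)$ tends to the region under the graph of $S/(1+\tau(e^{r_1}-1)/S)$. This function is strictly convex near $r_1=\log(1+S)$. Convexity of the region therefore fails for small $\eta$, however large $S$ is. The constraint is equivalent to $p_2\le\eta$, so the vectors $\mathbf a_k$ cannot be arbitrary either.

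## VII. Conclusion

Under a path loss law, with gains to passive primary receivers bounded by $\theta$, problem (3) passes from worst-case NP-hardness to convexity at an SNR of order $\theta^{7/3}$. Without primary receivers, and with bounded fading allowed, the critical exponent for convexity is $2$ up to free space and rises towards $7/3$ as $\alpha$ grows. The constant $C$ has not been optimized. We have not determined whether the logarithmic factor at $\alpha=2$ is needed, nor the exponent for $\alpha>2$ when there are neither sites nor fading.

## Appendix

### A. Proof of Lemma 1

Fix a link or site $x$, and list the links as $l_1,l_2,\dots$ by increasing distance from $x$. If $x$ is a link, then $l_1=x$. Let $l=l_n$ with $n\ge2$. An earlier link $i$ has $d_{li}\le2d_{xl}$, and a later one has $d_{li}\le2d_{xi}$. Hence

$$\theta_l\gtrsim(n-1)K_{xl},\qquad\theta_l\gtrsim Y_n:=1+\sum_{n'\ge n}K_{xl_{n'}}.$$

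Since $K_{xl}/Y_n^2\le1/Y_{n+1}-1/Y_n$, we obtain

$$\sum_{l\ne l_1}\frac{K_{xl}}{\theta_l^2}\lesssim1,\qquad\sum_{l\ne l_1}\frac{K_{xl}^2}{\theta_l^2}\lesssim1. \tag{8}$$

For distinct $x,l,j$, the triangle inequality gives $\min\{K_{xl},K_{lj}\}\le2^\alpha K_{xj}$. Therefore

$$K_{xl}K_{lj}\le2^\alpha K_{xj}(K_{xl}+K_{lj}). \tag{9}$$

As $1/S_l\le\delta/\theta_l^2$, (8) and (9) give a constant $c_1=c_1(\alpha,\kappa)$ such that

$$\mathbf A\mathbf D\mathbf 1\le c_1\delta\mathbf 1,\qquad\mathbf A\mathbf D(\mathbf A+\mathbf I)\le c_1\delta(\mathbf A+\mathbf I).$$

The second sum in (8) accounts for the diagonal. For $c_1\delta\le\frac12$, the Neumann series of $(\mathbf I+\mathbf A\mathbf D)^{-1}$ converges and gives the first two estimates.

It follows that $|\tilde a_j-a_j|\lesssim\delta a_j+\sum_{l\ne j}a_lK_{lj}/S_l$. For $\mathbf a\in[1,\kappa]^L$, apply (8). For a site $s$, (9) bounds the last sum by a constant times

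$$K_{sj}\sum_{l\ne j}(K_{sl}+K_{lj})/S_l.$$

The link nearest to $s$ has $K_{sl}/S_l\le\kappa/C$, because $S_l\ge C\vartheta$. All other terms are covered by (8). ∎

### B. Proof of Lemma 2

By (5), $\log z_l-\log q_l=r_l-\log S_l$ is affine along the line. Thus $r_l'=g_l-m_l$ and $y_l=(\log q_l)''$. The latter reads

$$q_ly_l=\sum_i\tilde A_{li}z_i(y_i+g_i^2)-q_lm_l^2.$$

Using $q_l=\tilde v_l+\sum_i\tilde A_{li}z_i$ and $q_lm_l=\sum_i\tilde A_{li}z_ig_i$, we rewrite this as

$$(\mathcal L\mathbf y)_l=\tilde v_lm_l^2+\sum_i\tilde A_{li}z_i(g_i-m_l)^2.$$

Separating the term $i=l$ gives (6). ∎

### C. Proof of Lemma 3

We test the equation $\mathcal L^\top\boldsymbol\pi=\boldsymbol\sigma$ against a cutoff function around each link. The cutoff is chosen to be flat wherever power is concentrated.

*Lemma 4:* Let $j$ be a link, let $0<R\le\Lambda^{-1/\alpha}$, and let $\boldsymbol\zeta\ge\mathbf 0$ have total mass $M=\sum_i\zeta_i$. There is a $\boldsymbol\phi\in[0,1]^L$ with $\phi_i=0$ for $d_{ji}\ge R/4$ such that

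$$1-\phi_i\asymp\min\{1,d_{ji}/R\}^\alpha\qquad\text{for all }i, \tag{10}$$

$$\sum_{i\ne l}K_{li}\zeta_i(\phi_i-\phi_l)^+\lesssim\Lambda^2M\max\{d_{lj},R\}^{-\alpha}\qquad\text{for }l\ne j. \tag{11}$$

*Proof:* Place the mass $\zeta_i$ at the point $t_i=d_{ji}$ of the real line. Fix $\rho\in\{R/4,R/8,\dots\}$. Let $E$ consist of the $t\in[\rho/2,\rho]$ for which every interval containing $t$ has mass at most $16M/\rho$ times its length. The weak-type Hardy–Littlewood inequality gives $|E|\ge\rho/4$. Put

$$\phi_i^\rho=|E\cap[t_i,\infty)|\,/\,|E|.$$

This equals $1$ for $t_i\le\rho/2$ and $0$ for $t_i\ge\rho$, and $|\phi^\rho_i-\phi^\rho_l|\le4d_{li}/\rho$.

Let $\Sigma_l$ be the left side of (11) for $\boldsymbol\phi^\rho$. It vanishes if $t_l\le\rho/2$. If $t_l\ge2\rho$, every contributing $i$ has $d_{li}\ge t_l/2$, so $\Sigma_l\lesssim MK_{lj}$.

In the remaining case, every contributing $i$ has $(\kappa\theta)^{-1/\alpha}\le d_{li}\le3\rho$. If one of them has $d_{li}\le u$, then $[t_l-u,t_l]$ meets $E$. All contributing links within distance $u$ of $l$ lie in this interval, so their mass is at most $16Mu/\rho$. Summing over dyadic $u$ between $(\kappa\theta)^{-1/\alpha}$ and $4\rho$ gives

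$$\Sigma_l\lesssim M\rho^{-\alpha}\sum_u(u/\rho)^{2-\alpha}.$$

Up to a constant, the last sum is at most $1$ for $\alpha<2$, at most $1+\log\theta$ for $\alpha=2$, and at most $(\theta/\Lambda)^{1-2/\alpha}$ for $\alpha>2$. By (4), each of these is at most $\Lambda^2$. Thus $\Sigma_l\lesssim\Lambda^2MK_{lj}$ in all cases.

Let $\boldsymbol\phi$ be the average of the $\boldsymbol\phi^\rho$ with weights proportional to $\rho^\alpha$. The scales $\rho\le t$ have total weight $\asymp\min\{1,t/R\}^\alpha$, and so do the scales $\rho<2t$. This proves (10) and (11). ∎

We return to Lemma 3. Since $z_lm_l^2\le6V_l$, it suffices to prove $\sum_j\pi_jz_jg_j^2\lesssim\Lambda\mathcal E$.

*Step 1: A radius for each link.* Let $R_j$ be the largest $R\le\Lambda^{-1/\alpha}$ such that

$$\sum_{i\ne j:\ d_{ij}<R}z_i\le z_j/\Lambda.$$

Define

$$B_j=\{i\ne j:d_{ij}<R_j\},\qquad\hat K_{ij}=\max\{d_{ij},R_j\}^{-\alpha},\qquad Q_j=1+\sum_{i\ne j}\hat K_{ij}z_i.$$

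We need three properties:

$$z_jR_j^{-\alpha}\le3\Lambda Q_j, \tag{12}$$

$$\sum_{j:\ d_{lj}<R_j/2}z_j\le6\qquad\text{for every }l, \tag{13}$$

$$\sum_{i:\ d_{ij}<R_j/4}\sigma_i\lesssim\Lambda\sigma_j. \tag{14}$$

For (12), either $R_j^{-\alpha}=\Lambda$, or the other links in the closed ball of radius $R_j$ have mass greater than $z_j/\Lambda$. For (13), choose the index $j$ in the sum with the largest radius. All other indices then lie in $B_j$.

For (14), first let $\boldsymbol\sigma=\mathbf e_k$. Then $z_k\ge\frac12>3/\Lambda$, so $k$ lies in no $B_j$ and the sum equals $\sigma_j$. If $\sigma_i\asymp z_i$, the sum is $\lesssim\sigma_j$ by the definition of $R_j$.

It remains to treat $\sigma_i\asymp K_{si}z_i$ for a site $s$. If $d_{sj}\ge R_j/2$, then $K_{si}\lesssim K_{sj}$ throughout the sum, which is again $\lesssim\sigma_j$. Otherwise $\sigma_j\gtrsim\Lambda z_j$. The other terms then total $\lesssim\vartheta z_j/\Lambda\le\Lambda^2z_j\lesssim\Lambda\sigma_j$. This proves (14).

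*Step 2: The links that need attention.* Let

$$J=\{j:48\Lambda V_j<z_jg_j^2\}.$$

The links outside $J$ contribute at most $48\Lambda\mathcal E$ to the sum we must bound. For $j\in J$ we have $m_j^2\le2V_j<g_j^2/64$. Put $X_j=\{i\ne j:|g_i|\ge|g_j|/4\}$. Each $i\in X_j$ has $|g_i-m_j|\ge|g_j|/8$. The definition of $V_j$ therefore gives

$$\sum_{i\in X_j}K_{ji}z_i\lesssim z_j/\Lambda,\qquad\sum_{i\in X_j\cap B_j}z_i\lesssim z_j/\Lambda^2, \tag{15}$$

where the second bound uses $K_{ji}\ge\Lambda$ on $B_j$.

*Step 3: An estimate for each $j\in J$.* Apply Lemma 4 with $R=R_j$. Take $\zeta_i=\Lambda z_i$ on $X_j\cap B_j$, $\zeta_i=z_i$ on the rest of $B_j$, and $\zeta_i=0$ elsewhere. By (15), $M\lesssim z_j/\Lambda$. For $l\ne j$, put

$$\Phi_l=\sum_{i\ne l}K_{li}z_i(\phi_i-\phi_l)^+.$$

By (10), $(\mathcal L\boldsymbol\phi)_j\gtrsim Q_j$. For $l\ne j$ we have $-(\mathcal L\boldsymbol\phi)_l\lesssim\Phi_l$. The identity $\boldsymbol\pi^\top\mathcal L\boldsymbol\phi=\boldsymbol\sigma^\top\boldsymbol\phi$ and (14) now yield

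$$\pi_jQ_j\lesssim\Lambda\sigma_j+\sum_{l\ne j}\pi_l\Phi_l. \tag{16}$$

By (10) and (11), $\Phi_l\lesssim\Lambda z_j\hat K_{lj}$, and the terms with $i\in X_j\cup\{j\}$ contribute only $\lesssim z_j\hat K_{lj}$. We claim that

$$g_j^2\Phi_l\lesssim z_j\hat K_{lj}g_j^2+\Lambda V_l\,\mathbb 1\{d_{lj}<R_j/2\}. \tag{17}$$

There are three cases.

- If $d_{lj}\ge R_j/2$, every contributing $i$ has $d_{li}\ge d_{lj}/2$, and their total mass is at most $2z_j$. Hence $\Phi_l\lesssim z_j\hat K_{lj}$.
- If $d_{lj}<R_j/2$ and $|m_l|\le|g_j|/2$, then $V_l\gtrsim K_{lj}z_jg_j^2\gtrsim g_j^2\Phi_l/\Lambda$.
- If $d_{lj}<R_j/2$ and $|m_l|>|g_j|/2$, every $i\notin X_j\cup\{j\}$ has $|g_i-m_l|\ge|g_j|/4$. These links contribute $\lesssim V_l$ to $g_j^2\Phi_l$.

This proves (17). Multiply (16) by $z_jg_j^2/Q_j$, and use $z_j\le3$ and $Q_j\ge1$:

$$\pi_jz_jg_j^2\lesssim\Lambda\sigma_jg_j^2+\Lambda z_j\sum_{l:\ d_{lj}<R_j/2}\pi_lV_l+\sum_{l\ne j}\pi_l\frac{z_j\hat K_{lj}}{Q_j}g_j^2. \tag{18}$$

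*Step 4: Summation over $J$.* By (13), the first two terms of (18) sum to $\lesssim\Lambda\mathcal E$. For the third, fix $l$ and order the other links by increasing distance from $l$. Write $i\succ j$ if $i$ comes after $j$, and put

$$Y_j=1+\sum_{i\succ j}K_{li}z_i.$$

For $i\succ j$ we have $K_{li}\le K_{lj}$ and $K_{li}\le2^\alpha K_{ij}$. These imply $\hat K_{lj}K_{li}\lesssim K_{lj}\hat K_{ij}$, and hence $\hat K_{lj}Y_j\lesssim K_{lj}Q_j$. Together with (12), this gives

$$\frac{z_j\hat K_{lj}}{Q_j}\lesssim\Lambda\frac{K_{lj}z_j}{Y_j+K_{lj}z_j}. \tag{19}$$

For $j\in J$ we also have

$$g_j^2\lesssim(g_j-m_l)^2+V_l/Y_j. \tag{20}$$

This is clear if $|m_l|\le|g_j|/2$. Otherwise,

$$V_l\gtrsim g_j^2\Big(1+\sum_{i\succ j,\ i\notin X_j}K_{li}z_i\Big)\gtrsim g_j^2Y_j,$$

because the omitted terms total $\lesssim1$ by (15).

By (19) and (20),

$$\sum_{j\in J\setminus\{l\}}\frac{z_j\hat K_{lj}}{Q_j}g_j^2\lesssim\Lambda\sum_{j\ne l}K_{lj}z_j(g_j-m_l)^2+\Lambda V_l\sum_{j\ne l}\Big(\frac1{Y_j}-\frac1{Y_j+K_{lj}z_j}\Big).$$

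The last sum telescopes and is at most $1$, so the right side is $\lesssim\Lambda V_l$. Multiplying by $\pi_l$ and summing over $l$ completes the proof. ∎

### D. Proof of Theorem 1

Consider any point with $0\le p_l<2$ for all $l$, and any line through it in the rate domain. Then $q_l\le2\theta_l$ and $0<z_l\le3$. For $\boldsymbol\sigma$ as in Lemma 3, let $\mathcal N$ denote the left side of (7). Lemmas 1–3 give

$$\boldsymbol\sigma^\top\mathbf y=\boldsymbol\pi^\top\mathcal L\mathbf y\ge\sum_l\pi_lV_l-O(\delta)\mathcal N,\qquad\delta\mathcal N\lesssim\mathcal E/C. \tag{21}$$

For admissible $\mathbf a$, take $\boldsymbol\sigma=\tilde{\mathbf a}\circ\mathbf z$. By (5) and (21), for large $C$,

$$(\mathbf a^\top\mathbf p)''=\sum_i\sigma_i(y_i+g_i^2)\ge\big(1-O(1/C)\big)\mathcal E\ge0. \tag{22}$$

Next suppose that $p_k\ge\frac12$, and put $\gamma=e^{r_k}-1\ge\theta_k/(4\delta)\ge1$. Since $p_k=z_k(1-e^{-r_k})$,

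$$\frac{p_k''}{p_k}=y_k-\frac{1+\gamma}{\gamma^2}(r_k')^2+\Big(g_k+\frac{r_k'}\gamma\Big)^2\ge y_k+\frac{g_k^2}2-\frac3\gamma(r_k')^2.$$

Take $\boldsymbol\sigma=\mathbf e_k$. The $k$th equation of $\mathcal L^\top\boldsymbol\pi=\mathbf e_k$ gives $\pi_k\ge1/\mathcal L_{kk}\gtrsim1/\theta_k$. Hence $(r_k')^2/\gamma\lesssim\delta\pi_kz_k(r_k')^2\le\delta\mathcal N$. By (21),

$$p_k''/p_k\ge\big(\tfrac12-O(1/C)\big)\mathcal E\ge0. \tag{23}$$

Each point of $\mathcal R_0$ has a convex neighborhood in $\mathbb R_+^L$ on which all powers lie in $[0,2)$ and, for each $k$, either $p_k<1$ throughout or $p_k>\frac12$ throughout. By (23), the intersection of this neighborhood with $\mathcal R_0$ is convex.

The set $\mathcal R_0$ is compact and connected, being a continuous image of a cube. The Tietze–Nakajima theorem [12] states that a closed, connected, locally convex subset of $\mathbb R^L$ is convex. Thus $\mathcal R_0$ is convex. By (22), every remaining constraint in (3) is a convex constraint on $\mathcal R_0$. ∎

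### E. Proof of Corollary 1

If a feasible $\mathbf p$ is not optimal, join its rate vector to a better one by a segment in $\mathcal R$. By (2), this gives a smooth feasible curve from $\mathbf p$ along which the objective has positive derivative. So $\mathbf p$ is not a KKT point.

The convex set $\mathcal R$ lies in $\prod_l[0,\log(1+S_l)]$ and is downward closed in $\mathbb R_+^L$. A small multiple of $\mathbf 1$ is a feasible power vector, so $\mathcal R$ contains a known cube whose side has polynomial bit length.

Membership in $\mathcal R$ can be tested to any accuracy in polynomial time. One approximates $e^{\mathbf r}-\mathbf 1$ by rationals, solves (2) exactly, and checks the constraints. For a convex body with known inner and outer balls, weak membership yields weak linear optimization in polynomial time [13, Sec. 4.3]. Slightly lowering the resulting rates, truncating them at zero and applying (2) gives the required feasible powers. ∎

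### F. Proof of Theorem 2

*The three-link network.* Let $\lambda$ be a large integer, $u=\lambda^{-3/\alpha}$ and $\rho=\lambda^{-1/\alpha}$. Place links $1,2,3$ at $0,-u,\rho$, and sites $s,s'$ at $\rho+u,\ u$. Take all cross gains equal to $d^{-\alpha}$. Then

$$G_{12}=G_{21}=G_{s3}=G_{s'1}=\lambda^3,\qquad G_{13}=G_{31}=\lambda.$$

Also $G_{s'2}=2^{-\alpha}\lambda^3$, and the other gains are $(1+o(1))\lambda$ as $\lambda\to\infty$.

Let $S_2=\lambda^7/65$, and let $S_1=S_3$ be much larger. Since $\theta=1+\lambda+\lambda^3$ and $\vartheta=\lambda^3$, the stated inequalities hold for large $\lambda$. Impose $T_s\le\lambda^2$. Use the unnormalized weights $(\lambda+a,\omega,\lambda)$, where $a=41/2$ and $\omega=65/2$.

For $l=1,3$, the quantity $r_l-\log S_l=\log(1/S_l+p_l/q_l)$ decreases to $\log(p_l/q_l)$ as $S_l\to\infty$. Maxima over compact sets converge under such a decreasing limit. It therefore suffices to study

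$$W=(\lambda+a)\log\frac{p_1}{q_1}+\omega r_2+\lambda\log\frac{p_3}{q_3}+\lambda\log(2\lambda^2)$$

and to choose $S_1=S_3$ large afterwards.

Write $p_1=x$, $p_2=65\eta/\lambda^4$, $p_3=\xi/\lambda$ and $t=\lambda(1-\xi)$. The site constraint reads $t\ge(1+o(1))(x+p_2)$, so $\xi\le1$. We have $q_1=1+\xi+2\omega\eta/\lambda$, $q_2\ge\lambda^3x$ and $q_3\ge1+\lambda x$. Therefore

$$W\le-\frac t2-\lambda\log\Big(1+\frac{\omega\eta}\lambda\Big)-\lambda\log\Big(1+\frac1{\lambda x}\Big)+a\log\frac x{1+\xi}+\omega\log\Big(1+\frac\eta x\Big). \tag{24}$$

Equality holds up to $o(1)$ when $t$, $\eta$ and $1/x$ are bounded.

For $\lambda\ge65$ and $v\ge0$ we have $\lambda\log(1+v/\lambda)\ge65\log(1+v/65)$. Also $\log(1+\eta/x)\le\log(1+\eta)+\log(1+1/x)$. Hence the right side of (24) tends to $-\infty$, uniformly in $\lambda\ge65$, as $\max\{t,\eta,1/x\}\to\infty$.

The constrained maxima of $W$ thus converge to those of

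$$-t/2-\omega\eta-1/x+a\log(x/2)+\omega\log(1+\eta/x),\qquad t\ge x,\ \eta\ge0.$$

For fixed $x\in(0,1]$, the best choice is $t=x$ and $\eta=1-x$. Up to an additive constant, the value is

$$h(x)=32x-12\log x-1/x,\qquad h'(x)=(4x-1)(8x-1)/x^2.$$

It follows that

$$\max_{x\le1/4}h(x)=h(\tfrac18)>h(\tfrac14),\qquad\Delta:=h(\tfrac38)-h(\tfrac18)=\tfrac{40}3-12\log3>0, \tag{25}$$

and $\max_{x\le3/8}h(x)=h(\tfrac38)$.

*Part 1.* By (25), for large $\lambda$ there are feasible points with $x=\frac18$ and $x=\frac38$ that are both better than every feasible point with $x=\frac14$. If $\mathcal R$ were convex, the segment between their rate vectors would contain a point with $x=\frac14$. Its value would be at least that of one endpoint, a contradiction.

*Part 2.* For some $\epsilon_0>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph of maximum degree three within $\epsilon_0n$. This follows from APX-hardness [14], since that number is at least $n/4$.

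Given such a graph, place one copy of the network on the line for each vertex $v$. Space the copies so that the total gain from other copies, at any link or site, is below a small fixed number. Spacing polynomial in $n$ suffices. Since $\kappa>1$, the gains can be rounded to rationals of polynomial length. Impose

$$T_{s_v}\le\lambda^2,\quad T_{s_v'}\le\tfrac38\lambda^3\quad\text{for each vertex }v,\qquad T_{s_v'}+T_{s_{v'}'}\le\tfrac12\lambda^3\quad\text{for each edge }vv'.$$

We always have $T_{s'}\ge\lambda^3x$. Hence every copy has $x\le\frac38$, and the copies with $x>\frac14$ form an independent set. Interference between copies can only lower their rates.

Conversely, $T_{s'}=\lambda^3(x+o(1))$ at the near-optimal points found above. Given an independent set, choose $x$ slightly below $\frac38$ on it and slightly below $\frac18$ elsewhere, with $t$ slightly above $x$. This is feasible.

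By (25), the optimal value per copy equals a fixed constant, plus $\Delta/n$ times the independence number, plus an error. Choose $\lambda$, then $S_1=S_3$, and then the bound on interference between copies, all independently of $n$. This makes the error less than $\epsilon_0\Delta/2$. Normalizing the weights rescales the value per copy by a fixed factor. ∎

### G. Proof of Theorem 3

*Part 1.* Consider the midpoint of the single-link optima of $l$ and $j$. It requires the signal-to-interference-and-noise ratios $\sqrt{1+S_l}-1$ and $\sqrt{1+S_j}-1$. For any power vector, the product of these two ratios is less than $S_lS_j/(G_{lj}G_{jl})$. Rearranging gives the claim.

*Part 2.* Put $b=\alpha/2>1$. For a large integer $\nu$, let

$$\lambda=\nu^{b-1},\qquad\tau=\nu^{3b-1},\qquad N=\lceil\nu^{2b}\rceil.$$

Index the links by the integers $-1,0,\nu,\nu+1,\dots,N$. Set $G_{ni}=\tau|n-i|^{-\alpha}$, except that $G_{n,n-1}=\kappa\tau$ for $\nu<n\le N$. Assumption 1 holds, and $\theta\asymp\tau$. Let $S_{-1}=c_0\tau^2\lambda=c_0\tau^{(7\alpha-6)/(3\alpha-2)}$ for a small constant $c_0$.

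We first let the other SNRs tend to infinity, so that their shifted rates become $\log(p_n/q_n)$. Consider the point

$$p_{-1}=0,\qquad p_0=1,\qquad p_n=s_n/\tau,\quad s_n=\min\{n^b,\tau\}\quad(n\ge\nu).$$

Note that $p_N=1$ and

$$\sum_{n\ge\nu}G_{0n}p_n\le\sum_{n\ge\nu}n^{-b}\lesssim1/\lambda. \tag{26}$$

On the links $n\ge0$, define $(\mathcal L_0\mathbf f)_n=f_n+\sum_{i\ge0,\,i\ne n}G_{ni}p_i(f_n-f_i)$. Let $\boldsymbol\pi\ge\mathbf 0$ solve $\mathcal L_0^\top\boldsymbol\pi=\mathbf e_N$. Since $\mathcal L_0\mathbf 1=\mathbf 1$, we have $\sum_n\pi_n=1$. We claim that

$$\sum_{n\ge\nu}\pi_n\lesssim1/\lambda. \tag{27}$$

To see this, take $f_0=0$ and $f_n=\kappa/\lambda+\sum_{i=\nu+1}^n1/s_i$. The last sum is at most $c_\alpha/\lambda$, where $c_\alpha$ depends only on $\alpha$.

For $n\ge\nu$, the negative terms of $(\mathcal L_0\mathbf f)_n$ have total size $\sum_{k\ge1}s_{n+k}k^{-2b}(f_{n+k}-f_n)$. A term with $k\le n$ is at most $2^bk^{1-2b}$, and a term with $k>n$ is at most $2^bc_\alpha k^{-b}$. The total is thus bounded in terms of $\alpha$ alone.

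For $n>\nu$, the positive term from $i=n-1$ is $\kappa s_{n-1}/s_n\ge\kappa/2$. For $n=\nu$, the term from $i=0$ is $\kappa$. So $(\mathcal L_0\mathbf f)_n\ge1$ for all $n\ge\nu$ once $\kappa\ge\kappa_0(\alpha)$. By (26), $-(\mathcal L_0\mathbf f)_0\lesssim\lambda^{-2}$. Now $\boldsymbol\pi^\top\mathcal L_0\mathbf f=f_N\lesssim1/\lambda$ proves (27).

Take the line in the rate domain whose initial direction satisfies

$$p_n'=p_ng_n,\quad g_n=1-n/N\quad(n\ge0),\qquad r_{-1}'=-q_{-1}'/q_{-1}.$$

Both $q_{-1}$ and $q_{-1}'$ equal $(1+o(1))\tau$ as $\nu\to\infty$. Differentiating $p_{-1}=(e^{r_{-1}}-1)q_{-1}/S_{-1}$ shows that both $p_{-1}'$ and $p_{-1}''$ equal $-(1+o(1))/(c_0\tau\lambda)$.

For $n\ge0$, let $y_n=(\log p_n)''=(\log q_n)''$. Differentiate as in Lemma 2 and use $-(q_n')^2/q_n\le q_nt^2-2tq_n'$. For every real $t$, this gives

$$(\mathcal L_0\mathbf y)_n\le t^2+\sum_{i\ge0,\,i\ne n}G_{ni}p_i(g_i-t)^2+G_{n,-1}(p_{-1}''-2tp_{-1}').$$

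For $n=0$, take $t=0$. By (26),

$$(\mathcal L_0\mathbf y)_0\le O(1/\lambda)-(1+o(1))/(c_0\lambda).$$

For $n\ge\nu$, take $t=g_n$. The last term is $o(1)$, because $G_{n,-1}\le\lambda$. The sum is at most $2\kappa\tau N^{-2}\sum_{k\le N}k^{2-2b}$. This is $\lesssim1$, because $\tau\le N^{(3b-1)/(2b)}$ and $k^{2-2b}\le k^{(1-b)/(2b)}$. Combining these bounds with (27), we obtain

$$y_N=\boldsymbol\pi^\top\mathcal L_0\mathbf y\le O(1/\lambda)-\frac1{2c_0\lambda}<0$$

for small $c_0$ and all sufficiently large $\nu$.

Thus $p_N=1$, $p_N'=0$ and $p_N''<0$. The value of $p_N''$ depends continuously on $\mathbf p$, $\mathbf p'$ and the numbers $1/S_n$. It remains negative when the infinite SNRs are replaced by large finite ones and all powers other than $p_N$ are moved slightly into $(0,1)$.

Nearby points on both sides of the line then have all their powers in $(0,1)$, so they are interior points of $\mathcal R_0$. Between them lies a boundary point, at which $p_N=1$. Hence $\mathcal R_0$ is not convex. ∎
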